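# The Worst-Case Price of Interpolation in Fair and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to relax demographic parity is to give each individual a prediction between the unconstrained one and the optimal fair one. Cui et al. (2026) do this linearly, for robust losses and the maximal pairwise Wasserstein-1 unfairness. We determine how close any such interpolation can come to the population risk–unfairness frontier, for bounded regression functions and independent additive noise. Its price is the infimum of the factors in unfairness at which the excess risk of the frontier can always be matched up to a constant.

If the expected loss is differentiable and strictly convex, linear interpolation has infinite price, already with two groups. An explicit winsorized interpolation has price at most $K/2$ with $K$ groups, and for suitable noise no interpolation does better. Uniformly over the number of groups, the price is exactly $3/2$ for squared loss. It is exactly $2$ for the Huber and absolute losses with a positive, symmetric, unimodal noise density. It is exactly $1+1/(2\min\{\tau,1-\tau\})$ for the quantile loss, under a shape condition met by Gaussian, Laplace and Student $t_\nu$ noise with $\nu\ge1$. For the Cauchy and Tukey losses no guarantee uniform in $K$ exists, even with Gaussian noise.

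## 1. Introduction

### 1.1. Background and Motivation

Let $f^*$ minimize a robust risk, and let $g^*$ be the best rank-preserving predictor satisfying demographic parity. Cui et al. (2026) connect them by

$$g_\lambda^*=\lambda f^*+(1-\lambda)g^*,\qquad \lambda\in[0,1].\tag{1}$$

They show that unfairness is proportional to $\lambda$ and that, for convex losses, risk is nonincreasing in $\lambda$. They do not compare (1) with the best achievable trade-off.

Interpolation has an appeal that a general constrained optimizer lacks. A partial correction never moves a person further than full parity would, and never moves them in the opposite direction. Tightening the requirement never reverses an earlier change. We ask how far (1) can be improved while keeping these properties.

### 1.2. Our Contributions

**(i) Lower bounds for every interpolation.** We construct instances that defeat every predictor lying between $f^*$ and $g^*$, even if its mixing weight depends on the individual or is random. For the convex losses in Table 1, any unfairness factor below the listed price forces an unbounded factor in excess risk.

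**(ii) Matching upper bounds.** Each finite price is attained or approached by a path that preserves ranks, moves every individual monotonically, and has unfairness exactly proportional to $\lambda$.

**(iii) Explicit replacements for (1).** A winsorized path and a clipped path lose nothing in risk. They lose at most the factors $K/2$ and $4$ in unfairness, under conditions (A1) and (A2) of Section 2, respectively.

*Table 1. The price of interpolation. "All" means that one guarantee must hold for every number of groups. Linear interpolation has infinite price in every row.*

| Loss | Noise | Groups | Price |
|---|---|---|---|
| Any | expected loss differentiable and strictly convex | $2$ | $1$ |
| Any | same | $3$ | $3/2$ |
| Huber, LAD, quantile | worst law with that property | $K$ | $K/2$ |
| Squared | finite variance | all | $3/2$ |
| Huber, LAD | positive, symmetric, unimodal density | all | $2$ |
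| Quantile | positive density $\varphi$ with $\varphi^{-1/2}$ convex | all | $1+\frac1{2\min\{\tau,1-\tau\}}$ |
| Cauchy, Tukey | symmetric, strictly unimodal density with a logarithmic moment | all | $\infty$ |

### 1.3. Related Work

**Interpolation.** Optimal exactly fair regressors were characterized by Chzhen et al. (2020) and Le Gouic et al. (2020) for squared loss. Feng et al. (2026) and Cui et al. (2026) treat other losses. Linear interpolation goes back to the geometric repair of Feldman et al. (2015), and a randomized version is due to Gordaliza et al. (2019).

Linear interpolation is Pareto optimal for squared loss with a Wasserstein-2 barycentric unfairness (Chzhen & Schreuder, 2022). It is also Pareto optimal for two groups with Wasserstein-1 unfairness and risk $\mathbb E|g-f^*|$, which is the noiseless absolute loss (Kwegyir-Aggrey et al., 2022). Generali Lince et al. (2026) solve two-group problems with Wasserstein-2 and total variation penalties.

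**Pairwise Wasserstein constraints.** The closest work is Wang et al. (2026), who express the frontier as a convex program over quantile functions. For squared loss and two groups they solve the Wasserstein-1 problem by soft-thresholding, which our winsorized path extends. For Wasserstein-$\infty$ they clip all groups to a common interval. For squared loss they also show that the optimum preserves the barycenter, and they suggest constraining the distance of each group to it. Together these two facts give a factor $2$, which we improve to the optimal $3/2$. They do not study the best guarantee available to interpolation.

**Techniques.** Our reduction by monotone rearrangement is standard and also appears in Wang et al. (2026). Lemma A.2 uses the doubling idea from incremental approximation (Lin et al., 2010). Condition (A3) is the bi-$s^*$-concavity of Laha et al. (2021) with $s^*=-1$.

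## 2. Preliminaries

### 2.1. Robust Regression

Let $Y=f^*(X,S)+\eta$, where $\eta$ is independent of $(X,S)$ and $p_s=P(S=s)>0$ for $s=1,\dots,K$. The loss $L(a,y)$ is a function of $r=a-y$. Up to scale, the main examples are:

- squared loss $r^2$, and least absolute deviation (LAD) loss $|r|$;
- Huber loss $\int_0^{|r|}\min(t,\zeta)\,dt$, and quantile loss $r(\tau-\mathbb I\{r<0\})$;
- Cauchy loss $\log(1+c^2r^2)$, and Tukey loss $1-(1-r^2/c^2)_+^3$.

Put $\ell(t)=\mathbb E[L(t,\eta)-L(0,\eta)]$, with the noise centered so that $0$ minimizes $\ell$. The excess risk and the unfairness of an integrable, possibly randomized, predictor $g$ are

$$\mathcal E(g)=\mathbb E\,\ell\big(g(X,S)-f^*(X,S)\big),\qquad \mathcal U(g)=\max_{s,t}W_1(\nu_s^g,\nu_t^g),$$

where $\nu_s^g$ is the law of $g(X,S)$ given $S=s$.

An *instance* is a law of $(X,S)$ together with a bounded $f^*$ that has continuous group distribution functions $F_{f^*|s}$ and $\mathcal U(f^*)>0$. Write $q_s$ for the quantile function of $f^*$ in group $s$, and $u(x,s)=F_{f^*|s}(f^*(x,s))$ for the within-group rank. The fair predictor of Cui et al. is $g^*=Q(u(x,s))$, where $Q$ minimizes the risk over quantile functions.

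**Assumption 2.1.** Each result specifies which of the following conditions it uses.

- **(A1)** $\ell$ is differentiable and $\psi=\ell'$ is strictly increasing.
- **(A2)** (A1) holds, and $\psi$ is odd and concave on $[0,\infty)$.
- **(A3)** (A1) holds, $\psi$ is bounded, and both $1/F$ and $1/(1-F)$ are convex, where $F=\frac{\psi-\psi(-\infty)}{\psi(\infty)-\psi(-\infty)}$.
- **(A4)** $\ell$ is even, continuous and strictly increasing on $[0,\infty)$, with $\ell(t)=o(t)$ as $t\to0$ and $\ell(2t)/\ell(t)\to1$ as $t\to\infty$.

Whenever (A1) holds and $\psi$ is bounded, set $\sigma=\min\{F(0),1-F(0)\}$. This equals $1/2$ for the Huber and LAD losses, and $\min\{\tau,1-\tau\}$ for the quantile loss.

Suppose that $\eta$ has a positive density $\varphi$. Then these three losses satisfy (A1). We have $\psi'=2\varphi$ for LAD and $\psi'(t)=P(|\eta-t|\le\zeta)$ for Huber, so both satisfy (A2) if $\varphi$ is symmetric and unimodal. For the LAD and quantile losses, $F$ is the distribution function of $\eta$, and convexity of $\varphi^{-1/2}$ implies (A3) (Borell, 1975; see Laha et al., 2021). This covers log-concave densities and Student $t_\nu$ with $\nu\ge1$. Section 5 discusses (A4).

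Under (A1), $Q(u)$ is the unique root of

$$\sum_sp_s\,\psi\big(Q(u)-q_s(u)\big)=0,\tag{2}$$

because this root minimizes the risk at each rank and is nondecreasing in $u$.

### 2.2. The Price of Interpolation

**Definition 2.2** (Interpolants and Schemes). An *interpolant* is a predictor that lies between $f^*(X,S)$ and $g^*(X,S)$ almost surely. A *scheme* is a family $(g_\lambda)_{\lambda\in[0,1]}$ of interpolants, with $g_0=g^*$ and $g_1=f^*$ almost surely, such that:

- each $g_\lambda$ is rank-preserving, that is, a nondecreasing function of $f^*$ within each group;
- $\mathcal U(g_\lambda)=\lambda\,\mathcal U(f^*)$;
- $\lambda\mapsto g_\lambda(X,S)$ is almost surely monotone.

The family (1) is a scheme. Under (A1) or (A4), the risk of any scheme is nonincreasing in $\lambda$.

**Definition 2.3** (Price). A family of predictors is *$(\kappa,C)$-competitive* if, for every predictor $h$, it contains some $g$ with

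$$\mathcal U(g)\le\kappa\,\mathcal U(h)\quad\text{and}\quad\mathcal E(g)\le C\,\mathcal E(h).\tag{3}$$

The *price* $\kappa_K(\ell)$ is the infimum of those $\kappa$ for which, for some finite $C$, every $K$-group instance has a $(\kappa,C)$-competitive scheme. We define $\kappa_\infty(\ell)$ in the same way, using instances with any number of groups.

Taking $h=f^*$ shows that the price is at least $1$ under (A1).

## 3. Methodology

### 3.1. Toy Example: Suboptimality of Linear Interpolation

Assume (A1) or (A4), fix $\kappa\ge1$, and put $\varepsilon=1/(2\kappa)$. Take two equally likely groups, with $X$ uniform on $(0,1)$ and independent of $S$. For small $t>0$, let

$$f^*(x,1)=x,\qquad f^*(x,2)=x+t+\mathbb I\{x>1-\varepsilon t\}.$$

Let $h$ raise group 1 by $t$. Then $\mathcal U(f^*)=(1+\varepsilon)t$, $\mathcal U(h)=\varepsilon t$, and $\mathcal E(h)=\ell(t)/2=o(t)$.

If $\mathcal U(g_\lambda^*)\le\kappa\,\mathcal U(h)$, then $\lambda\le1/2$. At each rank above $1-\varepsilon t$ the gap then shrinks by at least $1/2$, so one group moves by at least $1/4$. Hence

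$$\mathcal E(g_\lambda^*)\ge\tfrac12\varepsilon t\min\{\ell(1/4),\ell(-1/4)\}.$$

Letting $t\to0$ shows that (1) has no $(\kappa,C)$ guarantee for any finite $\kappa$ and $C$.

### 3.2. Winsorized Interpolation

Assume (A1). For $\theta\ge0$, define

$$A_\theta(u)=\max\Big\{z\le Q(u):\sum_sp_s[\psi(z-q_s(u))]_+\le\theta\Big\},$$

$$B_\theta(u)=\min\Big\{z\ge Q(u):\sum_sp_s[-\psi(z-q_s(u))]_+\le\theta\Big\}.$$

At rank $u$ in group $s$, predict the median

$$w_s^\theta(u)=\operatorname{med}\{A_\theta(u),\,q_s(u),\,B_\theta(u)\}.$$

All three arguments are nondecreasing in $u$, so ranks are preserved. As $\theta$ grows from $0$, the predictions move monotonically from $f^*$ to $g^*$.

### 3.3. Clipped Interpolation

For $R\ge0$, let $a_s$ be the least $a\ge0$ with $\int_0^1(|q_s-Q|-a)_+\le R$. Predict

$$v_s^R(u)=\operatorname{med}\{q_s(u)-a_s,\,Q(u),\,q_s(u)+a_s\}.$$

This applies the full fairness correction, capped at $a_s$ in group $s$. It uses only $f^*$ and $g^*$, with no further knowledge of the noise.

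Indexing either path by its unfairness gives a scheme (Lemma A.1).

## 4. Theoretical Results

### 4.1. Lower Bounds for All Interpolants

**Theorem 4.1** (Lower Bounds). *Assume (A1). In each case below, and for every finite $C$, there are a $K$-group instance and a rank-preserving predictor $h$ for which no interpolant satisfies (3).*

1. *$K\ge3$ and $\kappa<3/2$.*
2. *$K\ge3$, $\kappa<K/2$, and*
$$\lim_{t\downarrow0}\frac{\psi(\varepsilon t)}{|\psi(-t)|}=\infty\quad\text{for every }\varepsilon>0.\tag{4}$$
3. *$\psi$ is bounded, $\kappa<1+1/(2\sigma)$, and $K\ge K_0(\kappa,\sigma)$.*

*For each of the Huber, LAD and quantile losses, some noise density with exponential tails gives both (A1) and (4).*

The obstruction is a group whose unconstrained and fair predictions nearly agree. An interpolant cannot move that group, although moving it toward another group may be by far the cheapest way to reduce unfairness.

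### 4.2. Matching Upper Bounds

**Theorem 4.2** (Competitive Schemes). *The following hold on every instance.*

1. *Under (A1), the winsorized scheme is $(K/2,1)$-competitive.*
2. *For squared loss, some scheme is $(3/2,4)$-competitive.*
3. *Under (A2), some scheme is $(2,8)$-competitive.*
4. *Under (A3), for each $\varepsilon>0$, some scheme is $\big(1+\frac1{2\sigma}+\varepsilon,\,C\big)$-competitive, where $C$ depends only on $\ell$ and $\varepsilon$.*

**Corollary 4.3** (Exact Prices). *Under (A1), $\kappa_2=1$, $\kappa_3=3/2$, and $\kappa_K\le K/2$, with equality under (4). For squared loss, $\kappa_\infty=3/2$. Under (A2) with bounded $\psi$, $\kappa_\infty=2$. Under (A3), $\kappa_\infty=1+1/(2\sigma)$.*

For example, the quantile level $\tau=0.75$ used by Cui et al. has $\kappa_\infty=3$ under Gaussian noise. Since Theorem 4.1 covers all interpolants, requiring monotone and rank-preserving paths does not raise these prices.

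### 4.3. Guarantees without Additional Risk

**Theorem 4.4** (Risk Factor One). *The following hold on every instance.*

1. *For squared loss, the family of rank-preserving interpolants is $(3/2,1)$-competitive.*
2. *This family is $(2,1)$-competitive if (A2) holds, $\psi$ is bounded and $\psi'$ is log-concave.*
3. *Under (A2), the clipped scheme is $(4,1)$-competitive.*

Part 2 covers the Huber and LAD losses with a positive, symmetric, log-concave noise density, since convolution preserves log-concavity (Prékopa, 1973).

**Remark 4.5** (Role of the Endpoint). The rise from $3/2$ to $2$ under (A2) comes from interpolating toward the risk-optimal $Q$. Predictors between $f^*$ and the Wasserstein barycenter predictor form a $(3/2,4)$-competitive family (Appendix D).

**Remark 4.6** (Scope). All results concern the population problem, and the instances in Theorem 4.1 use very unequal group sizes. We do not determine $\kappa_K$ at each fixed $K\ge4$ under (A2) or (A3). We do not claim that the risk factors in Theorem 4.2, or the factor $4$ for clipping, are optimal.

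## 5. Extension to Redescending Losses

Suppose that the noise density is even and strictly decreasing on $[0,\infty)$, and that $\mathbb E\log(1+|\eta|)<\infty$. Then the Cauchy and Tukey losses satisfy (A4), for three reasons:

- Each loss is a mixture of indicators $\mathbb I\{|r|>a\}$, and $P(|t-\eta|>a)$ is even and strictly increasing in $|t|$.
- Each loss has a bounded second derivative, so $\ell(t)=O(t^2)$.
- At infinity, $\ell(t)=2\log t+O(1)$ for Cauchy, and $\ell$ has a positive limit for Tukey.

**Theorem 5.1** (No Uniform Guarantee). *Assume (A4), and let $K\ge3$, $\kappa<\infty$ and $C<K-1$. There are a $K$-group instance and a rank-preserving $h$ for which no interpolant satisfies (3). Hence $\kappa_\infty=\infty$.*

The groups in this instance differ only by location shifts. Exact parity moves everyone to the largest group, while approximate parity is best reached near a distant cluster of smaller groups.

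## A. Auxiliary Lemmas

Condition (A1) is in force in Appendices A–F. Truncating a predictor to an interval containing the range of $f^*$ increases neither $\mathcal E$ nor $\mathcal U$, so we consider only bounded predictors.

A *profile* is a tuple $y=(y_1,\dots,y_K)$ of bounded measurable functions on $(0,1)$. With $\|\cdot\|$ the $L^1$ norm, put

$$\mathsf E(y)=\sum_sp_s\int\ell(y_s-q_s),\qquad\mathsf U(y)=\max_{s,t}\|y_s-y_t\|.$$

Write $y\preceq y'$ if every $y_s$ lies between $Q$ and $y_s'$ almost everywhere. We identify $Q$ with the profile $(Q,\dots,Q)$. Let $\operatorname{rg}$ denote the maximum minus the minimum of a list of numbers.

For a profile $h$ with $\delta=\mathsf U(h)$, set

$$\bar h=\sum_jp_jh_j,\qquad D_s=\sum_jp_j|h_s-h_j|,\qquad \Gamma_h=\sum_sp_sD_s.$$

Then

$$\|h_s-\bar h\|\le\int D_s\le\delta,\qquad\int\Gamma_h\le\delta,\qquad\int\operatorname{rg}(\bar h,h_s,h_t)\le\tfrac32\delta.\tag{5}$$

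The last bound holds because the range of three numbers is half the sum of their pairwise distances. Jensen's inequality, applied to the positive and negative parts of $v$, also gives

$$\int\ell(v)\to0\quad\Longrightarrow\quad\|v\|\to0.\tag{6}$$

**Lemma A.1** (Reduction to Profiles).

*(a) The group quantile functions $y$ of a predictor $g$ satisfy $\mathsf U(y)=\mathcal U(g)$ and $\mathsf E(y)\le\mathcal E(g)$. If $g$ is an interpolant, then $y\preceq q$.*

*(b) For each $y\preceq q$, some rank-preserving interpolant has $\mathcal U\le\mathsf U(y)$ and $\mathcal E\le\mathsf E(y)$.*

*(c) Let $(y^t)_{t\in[0,1]}$ be an $L^1$-continuous, $\preceq$-increasing path from $Q$ to $q$. Then some scheme contains, for every $t$, a predictor with $\mathcal U\le\mathsf U(y^t)$ and $\mathcal E\le\mathsf E(y^t)$.*

*Proof.* If $V,V'$ have quantile functions $a,a'$ and $\phi\ge0$ is convex, then $\int\phi(a-a')\le\mathbb E\phi(V-V')$ (Santambrogio, 2015, Chapter 2). This gives the first claim of (a). The second holds because $\min(f^*,g^*)$ and $\max(f^*,g^*)$ have quantile functions $\min(q_s,Q)$ and $\max(q_s,Q)$ in group $s$.

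By the same inequality, increasing rearrangement $y_s\mapsto y_s^\uparrow$ is an $L^1$ contraction and increases neither $\mathsf E$ nor $\mathsf U$. It also preserves the relation $y\preceq y'\preceq q$. Indeed, the intervals $\{Q>z\}$ and $\{q_s>z\}$ are nested, so

$$\{Q>z\},\quad\{y_s>z\},\quad\{y_s'>z\},\quad\{q_s>z\}$$

form a monotone chain for each $z$. Rearrangement keeps their measures, and hence keeps the chain. The predictor $y_s^\uparrow(u(x,s))$ proves (b).

For (c), rearrange the whole path, using left-continuous versions. Set $t(0)=0$. For $\lambda>0$, set $t(\lambda)=\max\{t:\mathsf U(y^t)=\lambda\mathsf U(q)\}$. By the intermediate value theorem this is well defined and increasing, so it yields a scheme.

The function $\mathsf E(y^t)$ is nonincreasing. Thus $y^t$ is matched at $\lambda=\min\{1,\mathsf U(y^t)/\mathsf U(q)\}$. When this value is $0$, we use the optimality of $Q$ at each rank. ∎

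The *meet* of countably many profiles $\preceq q$ is the profile $\preceq q$ whose distance from $Q$, at each $(s,u)$, is the infimum of their distances from $Q$. Call a rule $h\mapsto y(h)\preceq q$ *$(\kappa,C)$-stable*, where $C\ge1$, if:

- $\mathsf E(y(h))\le C\,\mathsf E(h)$;
- every meet of outputs of the rule that includes $y(h)$ has $\mathsf U\le\kappa\,\mathsf U(h)$.

**Lemma A.2** (Nesting). *If a $(\kappa,C)$-stable rule exists, then the rank-preserving interpolants are $(\kappa,C)$-competitive, and some scheme is $(\kappa,4C)$-competitive.*

*Proof.* The first claim follows from Lemma A.1(a,b).

For $i\in\mathbb Z$, let $h^i$ minimize $\mathsf U$ subject to $\mathsf E\le2^i$. A minimizer exists by truncation, rearrangement and Helly's selection theorem. Let $y^i$ be the meet of $\{y(h^j):j\le i\}$. Its pointwise loss is the supremum of their pointwise losses, so

$$\mathsf E(y^i)\le\sum_{j\le i}C2^j=2C2^i,\qquad\mathsf U(y^i)\le\kappa\,\mathsf U(h^i).$$

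Replace $y^i$ by $Q$ whenever $2^i\ge\mathsf E(Q)$, which keeps both bounds. Then $y^{i+1}\preceq y^i$, and $y^i\to q$ as $i\to-\infty$ by (6). Joining consecutive profiles by segments gives a path as in Lemma A.1(c).

If $2^{i-1}<\mathsf E(h)\le2^i$, then $\mathsf U(y^i)\le\kappa\,\mathsf U(h)$ and $\mathsf E(y^i)\le4C\,\mathsf E(h)$. If $\mathsf E(h)=0$, then $h=q$, which is on the path. ∎

## B. Proof of Theorem 4.1

Partition $(0,1)$ into finitely many consecutive blocks $I_i$, and choose *offsets* $c_{s,i}$. Let $X$ be uniform and independent of $S$, and put

$$f^*(x,s)=x+Ti+c_{s,i}\quad\text{for }x\in I_i,$$

where $T>2\max|c_{s,i}|$. The common term $x+Ti$ makes $f^*$ and the comparators $h$ below increasing in $x$. It cancels in (2), $\mathsf E$ and $\mathsf U$, so we describe functions by their offsets. By Lemma A.1(a), it suffices to rule out profiles $y\preceq q$.

**Step 1: Cases 1 and 2.** For case 1 we may take $K=3$, since group 3 can afterwards be split into identical copies. Fix $\varepsilon\in(0,1)$ and a small $t>0$, and put $w=1/(K-1+t)$. Use the following blocks.

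| Block | Length | Offsets |
|---|---|---|
| $I_1$ | $w$ | $t$ for group 1, and $0$ for the rest |
| $I_2$ | $wt$ | $1$ for group 2, and $0$ for the rest |
| $I_j$, $3\le j\le K$ | $w$ | $0$ for groups 2 and $j$, and $t$ for the rest |

Let $h$ raise group 2 to offset $t$ on $I_3,\dots,I_K$. Under $h$, only group $i$ differs from the others on $I_i$, and it differs by area $wt$. Thus

$$\mathsf U(h)=2wt,\qquad\mathsf E(h)\le p_2Kw\,\ell(t).$$

Take $p_1+p_2\le1/2$ and $p_3=\dots=p_K$. We arrange that

$$CK\,\ell(t)/t<\ell(-\varepsilon),\qquad p_3\psi(\varepsilon t)\ge(1-p_2-p_3)|\psi(-t)|.\tag{7}$$

The first inequality holds for small $t$, because $\psi(0)=0$. Under (4), so does the second, since $p_3\ge1/(2K)$. If $K=3$, then $1-p_2-p_3=p_1$, and the second inequality holds without (4) once $p_1$ is small.

By (2) and (7), the offset of $Q$ lies in $[0,\varepsilon t]$ on every block other than $I_2$.

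Let $y\preceq q$ satisfy $\mathsf E(y)\le C\,\mathsf E(h)$. Outside $I_2$, the offset of $y_2$ is at most $\varepsilon t$, while that of $q_1$ is $t$. On $I_2$, Jensen's inequality and (7) show that the average of $y_2-q_2$ exceeds $-\varepsilon$. Therefore

$$\|q_1-y_2\|\ge K(1-\varepsilon)wt.$$

Keeping $t$ and $p_1$ fixed, take $p_2$ so small that (6) forces $\|y_1-q_1\|\le\varepsilon wt$. Then $\mathsf U(y)/\mathsf U(h)\ge(K-(K+1)\varepsilon)/2$, which exceeds $\kappa$ for small $\varepsilon$.

**Step 2: Case 3.** Assume $F(0)=\sigma$. Otherwise, negate all offsets below. Put $\xi=\sigma(1-2\sigma)$ and $n=\lfloor\sigma N\rfloor+1$.

Take groups 1 and 2, together with $N$ further groups of equal weight. Use one block of equal length for each $n$-element subset of these $N$ groups. On that block, the groups in the subset have offset $0$, and the other $N-n$ have offset $M$. On every block, group 1 has offset $(1+\xi)M$ and group 2 has offset $0$.

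Let $h$ move group 2 onto group 1. Then $\mathsf E(h)=p_2\,\ell((1+\xi)M)$ and $\mathsf U(h)=Md_N$, where

$$d_N=\max\Big\{\frac{2n(N-n)}{N(N-1)},\ \frac nN+\xi\Big\}\longrightarrow2\sigma(1-\sigma).$$

Since $(1+\xi)/(2\sigma(1-\sigma))=1+1/(2\sigma)$, we have $(1+\xi)/d_N>\kappa$ for all large $N$.

Fix $p_1$ with $a:=(1-2p_1)n/N>\sigma$, and let $p_2\le p_1$. By (2), the offset $z$ of $Q$ satisfies $z\ge0$ and $aF(z)\le\sigma$. So $z\le z_0$, where $z_0$ does not depend on $M$ or $p_2$.

For $p_2$ small enough, depending on $M$, (6) shows that any $y\preceq q$ with $\mathsf E(y)\le C\,\mathsf E(h)$ has $\|y_1-q_1\|\le1$. Hence

$$\mathsf U(y)\ge\|y_1-y_2\|\ge(1+\xi)M-z_0-1,$$

which exceeds $\kappa Md_N$ for large $M$.

**Step 3: A noise law satisfying (4).** Let $G_i$ have the Gamma$(i,1)$ law. Let $\eta=\zeta+G_1$ with probability $\tau$, and $\eta=-\zeta-G_2$ otherwise. Here $\tau=1/2$ for the Huber and LAD losses, and $\zeta=0$ for the LAD and quantile losses. In each case $\psi$ is continuous and strictly increasing, with $\psi(0)=0$.

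For the LAD and quantile losses, $\psi(t)\asymp P(G_1\le t)\asymp t$ and $|\psi(-t)|\asymp P(G_2\le t)\asymp t^2$ as $t\downarrow0$. For the Huber loss and small $t>0$,

$$\psi(t)=\tfrac12\mathbb E(t-G_1)_+\asymp t^2,\qquad|\psi(-t)|=\tfrac12\mathbb E(t-G_2)_+\asymp t^3.$$

So (4) holds in each case. ∎

## C. Proof of Theorem 4.2(1)

Fix $u$. By (2), the two sums defining $A_\theta$ and $B_\theta$ have a common value $\theta_0$ at $z=Q$. Each decreases continuously, and strictly until it vanishes, as $z$ moves away from $Q$. Hence $w^\theta$ is a continuous monotone path from $q$ to $Q$.

Put $\theta'=\min(\theta,\theta_0)$ and $\alpha_s=p_s\psi(w_s^\theta-q_s)$. The positive $\alpha_s$ sum to $\theta'$ and occur only where $w_s^\theta=A_\theta$. The negative ones sum to $-\theta'$ and occur only where $w_s^\theta=B_\theta$. For any profile $h$, convexity gives

$$\begin{aligned}\sum_sp_s\big[\ell(h_s-q_s)-\ell(w_s^\theta-q_s)\big]&\ge\sum_s\alpha_s(h_s-w_s^\theta)\\&\ge\theta'(B_\theta-A_\theta-\operatorname{rg}h)\\&\ge\theta(B_\theta-A_\theta-\operatorname{rg}h).\end{aligned}$$

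The last step uses $A_\theta=B_\theta$ when $\theta'<\theta$.

If $\int\operatorname{rg}h\ge\int\operatorname{rg}q$, take $\theta=0$. Otherwise choose $\theta$ with $\int(B_\theta-A_\theta)=\int\operatorname{rg}h$. In both cases, integration gives $\mathsf E(w^\theta)\le\mathsf E(h)$. With cyclic indices,

$$\mathsf U(w^\theta)\le\int\operatorname{rg}h\le\frac12\sum_{s=1}^K\|h_s-h_{s+1}\|\le\frac K2\,\mathsf U(h).$$

Lemma A.1 completes the proof. ∎

## D. Proof of Theorems 4.2(2) and 4.4(1)

For squared loss, $Q=\bar q$. Given $h$, put $\tilde h_s=h_s+\bar q-\bar h$. This leaves $\mathsf U$ unchanged. It does not increase $\mathsf E$, because a variance is at most a second moment.

Let $y_s=\operatorname{med}\{\bar q,\tilde h_s,q_s\}$. Then $y\preceq q$ and $\mathsf E(y)\le\mathsf E(\tilde h)$. In any meet that includes $y$, component $s$ lies between $\bar q$ and $\tilde h_s$. Since $\bar q$ is the weighted mean of $\tilde h$, (5) bounds the unfairness of the meet by $\frac32\mathsf U(h)$. The rule is therefore $(3/2,1)$-stable, and Lemma A.2 applies. ∎

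For Remark 4.5, note that (A2) gives $\ell(2t)\le4\ell(t)$, and so $\ell(a+b)\le2\ell(a)+2\ell(b)$. Jensen's inequality then gives $\mathsf E(\tilde h)\le4\,\mathsf E(h)$. The same $y$ proves the remark.

## E. Proof of Theorems 4.2(3) and 4.4(2,3)

For a robust loss, $Q$ need not equal $\bar q$. The next lemma replaces the recentering of Appendix D.

**Lemma E.1.** *Assume (A2). Let $(q,h)$ be a finitely valued random pair with $\mathbb E\psi(q)=0$. Put $d(x)=\mathbb E|x-h|$, $D=\min_xd(x)$ and $z=\operatorname{med}\{-D,\mathbb Eh,D\}$. Then:*

*(a) $\mathbb E\,\ell\big((|q|-2d(h))_+\big)\le\mathbb E\,\ell(q-h)$.*

*(b) $\mathbb E\,\ell\big((|q-z|-d(h))_+\big)\le2\,\mathbb E\,\ell(q-h)$.*

*(c) The factor $2$ in (b) can be dropped if $\psi$ is bounded and $\psi'$ is log-concave.*

*Proof.* **Step 1: Reduction.** We have $d(x)\ge\max\{D,|x-\mathbb Eh|\}$. If $|\mathbb Eh|\le D$, then $|h-z|\le d(h)$ and $|h|\le2d(h)$, and all three claims hold pointwise. By symmetry, assume from now on that $\mathbb Eh>D$, so that $z=D$.

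Let $m$ be a median of $h$, and put $k=\mathbb E(m-h)_+\le D$. Then

$$b:=\mathbb Eh-D=m-2k>0.$$

For $c\in\{b,b+k\}$, define

$$J_c(h)=\big[-(c-h)_+,\ \max\{2k,h-b\}\big].$$

The interval $J_b(h)$ is the convex hull of $0$, $2k$ and $h-b$, each of which lies within $d(h)$ of $D$. Hence

$$J_b(h)\subset[z-d(h),z+d(h)],\qquad J_{b+k}(h)\subset[-2d(h),2d(h)].$$

We will prove

$$\mathbb E\,\ell\big(\operatorname{dist}(q,J_c(h))\big)\le\mathbb E\,\ell(q-h)\tag{8}$$

in two cases. In Case I, $c=b+k$. In Case II, $c=b$, the hypotheses of (c) hold, and we scale $\ell$ so that $\psi(\infty)=1$.

These cases give (a) and (c). Part (b) follows from Case I. Indeed, on $\{q\ge0\}$ the distances to $J_b$ and $J_{b+k}$ agree, and on $\{q<0\}$ we have $\operatorname{dist}(q,J_b(h))\le|q-h|$.

Let $\beta=b+k$ in Case I, and $\beta=b+k\psi(b)$ in Case II. Inequality (8) follows by taking expectations once we show, for all real $q$ and $h$, that

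$$P(q,h):=\ell(q-h)-\ell\big(\operatorname{dist}(q,J_c(h))\big)+\psi(c)\big[(m-h)_+-k\big]\ge-\beta\psi(q).\tag{9}$$

On $(0,\infty)$, concavity makes $\psi$ subadditive and $\psi(t)/t$ nonincreasing. We use both facts below.

**Step 2: $q=-x<0$.** We claim that

$$\ell(x+h)-\ell\big((x-(c-h)_+)_+\big)\ge c\psi(x)+(h-c)\psi(c).\tag{10}$$

If $h\ge c$, the left side is $\int_0^h\psi(x+t)\,dt$, and (10) follows by splitting the integral at $c$. If $r=c-h>0$, the left side is at least

$$\begin{aligned}\int_0^c\psi((x-r+t)_+)\,dt&\ge c\psi(x)-\int_0^c\psi((r-t)_+)\,dt\\&\ge c\psi(x)-\min(r,c)\,\psi(r)\\&\ge c\psi(x)-r\psi(c).\end{aligned}$$

This proves (10). Since $(m-h)_+-k\ge b+k-h$, in both cases we obtain

$$P\ge c\psi(x)+(b+k-c)\psi(c)\ge\beta\psi(x).$$

**Step 3: $q\ge0$.** Here the distance in (9) is $(q-\max\{2k,h-b\})_+$. For $h<m$, we have $\partial_hP=\psi(h-q)-\psi(c)$. For $h>m$, we have $\partial_hP=\psi(h-q)+\psi((q-h+b)_+)\ge0$. So it suffices to check $h=\min\{m,q+c\}$.

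*Case I.* If $q\le k$, then $P=\ell(c)-q\psi(c)\ge-c\psi(q)$. If $q>k$, then

$$P=\ell(q-m)-\ell((q-2k)_+)-k\psi(c).$$

When $q\ge c$, the first two terms sum to at least $-b\psi(q)$, and $\psi(c)\le\psi(q)$. When $k<q<c$, we have

$$\ell(m-q)\ge k\psi(c-q)\ge k\psi(c)-k\psi(q).$$

Also $\ell((q-2k)_+)\le b\psi(q)$, because $(q-2k)_+\le\min(b,q)$. In either situation, $P\ge-(b+k)\psi(q)$.

*Case II.* The tail integral $1-\psi$ of the log-concave function $\psi'$ is log-concave (Prékopa, 1973). Hence $\psi'(q)\ge\psi'(0)(1-\psi(q))$. Since $b\psi'(0)\ge\psi(b)$, concavity gives

$$b\,[\psi(q)-\psi(q-v)]\ge v\,\psi(b)(1-\psi(q))\qquad(0\le v\le q).\tag{11}$$

If $q\le2k$, then $P=\ell(b)+(k-q)\psi(b)$. Taking $v=q$ in (11) gives

$$P+\beta\psi(q)\ge\psi(b)\,[k+(k-q)\psi(q)]\ge0.$$

If $q>2k$, convexity gives $P\ge-b\psi(q-2k)-k\psi(b)$. Taking $v=2k$ in (11) gives

$$P+\beta\psi(q)\ge k\psi(b)(1-\psi(q))\ge0.$$

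This proves (9) and the lemma. ∎

**Proof of Theorems 4.2(3) and 4.4(2).** Let $\delta=\mathsf U(h)$. At each rank, apply Lemma E.1 to $(q_S-Q,\,h_S-Q)$, where $S$ has law $(p_s)$. Its hypothesis is (2), and $d(h_s-Q)=D_s$.

Let $y_s$ be the point of $[Q+z-D_s,\,Q+z+D_s]$ nearest to $q_s$. This interval contains $Q$, because $|z|\le D\le D_s$. So $y\preceq q$, and every meet that includes $y$ stays in these intervals. By (5), such a meet has unfairness at most $\max_{s,t}\int(D_s+D_t)\le2\delta$.

The rule is $(2,2)$-stable by (b), and $(2,1)$-stable under the hypotheses of (c). Lemma A.2 gives both claims. ∎

**Proof of Theorem 4.4(3).** Project $q_s$ onto $[Q-2D_s,Q+2D_s]$. By Lemma E.1(a) and (5), the resulting profile $y$ has $\mathsf E(y)\le\mathsf E(h)$ and $\|y_s-Q\|\le R:=2\delta$.

At each rank, $v_s^R$ minimizes $x\mapsto\ell(x-q_s)+\psi(a_s)|x-Q|$. Therefore

$$\int\ell(y_s-q_s)-\int\ell(v_s^R-q_s)\ge\psi(a_s)\big(\|v_s^R-Q\|-\|y_s-Q\|\big)\ge0,$$

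since either $a_s=0$ or $\|v_s^R-Q\|=R$. Hence $\mathsf E(v^R)\le\mathsf E(h)$ and $\mathsf U(v^R)\le2R=4\delta$. The path $v^R$ is monotone and $L^1$-continuous in $R$, so Lemma A.1(c) applies. ∎

## F. Proof of Theorem 4.2(4)

Scale $\ell$ so that $\psi=F-F(0)$, and put $\rho=1+1/(2\sigma)$.

**Lemma F.1.** *Assume (A3). There is a constant $c_0>0$, depending only on $\ell$, with the following property. Let $Z$ be finitely valued with $\mathbb E\psi(Z)=0$, let $Z'$ be an independent copy, and put $\Gamma=\mathbb E|Z-Z'|$. Then*

$$|\mathbb EZ|\le\min\big\{(\rho-1)\Gamma,\ (\rho-\tfrac32)\Gamma+c_0\Gamma^2\big\}.$$

*Proof.* The two convexity conditions order the one-sided derivatives of $F$ in opposite ways, so $F$ is differentiable. Also $F'>0$, since $1/F$ is convex and strictly decreasing.

Define $r(z)=z/\psi(z)$, with $r(0)=1/F'(0)$. The tangent inequalities

$$\frac1{F(0)}\ge\frac1{F(z)}+\frac{zF'(z)}{F(z)^2},\qquad\frac1{1-F(0)}\ge\frac1{1-F(z)}-\frac{zF'(z)}{(1-F(z))^2}$$

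rearrange, for $z\ne0$, to

$$-\frac1{F(0)}\le\frac{\psi(z)-zF'(z)}{\psi(z)^2}=r'(z)\le\frac1{1-F(0)}.$$

Thus $r$ is $1/\sigma$-Lipschitz. Since $\mathbb E\psi(Z)=0$, we have $\mathbb EZ=\operatorname{Cov}(\psi(Z),r(Z))$. It follows that

$$|\mathbb EZ|\le\frac1{2\sigma}\,\mathbb E\big[|\psi(Z)-\psi(Z')|\,|Z-Z'|\big].$$

The bound $|\psi(Z)-\psi(Z')|\le1$ gives the first estimate. In turn, this gives $\mathbb E|Z|\le|\mathbb EZ|+\Gamma\le\rho\Gamma$.

For the second estimate, use

$$|\psi(Z)-\psi(Z')|\le1-\sigma+\min\{|\psi(Z)|,|\psi(Z')|\}.$$

With $\Lambda=\sup_{z\ne0}\psi(z)/z<\infty$, this yields

$$|\mathbb EZ|\le\frac{1-\sigma}{2\sigma}\Gamma+\frac1\sigma\,\mathbb E|\psi(Z)|\,\mathbb E|Z|\le(\rho-\tfrac32)\Gamma+\frac{\Lambda\rho^2}\sigma\Gamma^2.\qquad∎$$

Fix $\varepsilon\in(0,1/2]$. By Lemma A.2, it suffices to construct a $(\rho+3\varepsilon,C)$-stable rule with $C=C(\ell,\varepsilon)$.

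**Step 1: Recentering.** Put $\gamma=\varepsilon/c_0$ and $\Omega=\{u:\Gamma_q(u)>\gamma\}$. This set does not depend on the comparator. Let $\omega=\rho-1$ on $\Omega$, and $\omega=\rho-\frac32+\varepsilon$ elsewhere. Lemma F.1 and (2) give $|Q-\bar q|\le\omega\Gamma_q$.

Given $h$, put $\delta=\mathsf U(h)$ and $e_h=\sum_sp_s|h_s-q_s|$. Since $|\bar h-\bar q|\le e_h$ and $\Gamma_q\le\Gamma_h+2e_h$,

$$|Q-\bar h|\le\omega\Gamma_h+2\rho e_h.$$

By adding to every $h_s$ one common function of absolute value at most $2\rho e_h$, we can therefore arrange that

$$|Q-\bar h|\le\omega\Gamma_h.\tag{12}$$

This shift leaves $\delta$ and $\Gamma_h$ unchanged. It multiplies $\mathsf E(h)$ by at most a constant depending on $\ell$. To see this, note that $\psi$ is bounded and $\psi'(0)>0$, so $\ell$ lies between two positive multiples of the Huber function $H$. That function satisfies $H(a+b)\le2H(a)+2H(b)$ and, by Jensen's inequality,

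$$H(2\rho e_h)\le4\rho^2\sum_sp_sH(h_s-q_s).$$

From now on $h$ denotes the shifted profile. By (5) and (12), $\|h_s-Q\|\le\rho\delta$.

**Step 2: The rule.** Call group $s$ *active* if $\int_\Omega|h_s-q_s|\le\varepsilon\delta$. For an active group, set $y_s=q_s$ on $\Omega$, and $y_s=\operatorname{med}\{Q,h_s,q_s\}$ elsewhere. For an inactive group, set $y_s=Q$.

**Step 3: Unfairness.** Let $y'$ be a meet of outputs of the rule that includes $y$. Each component is of one of two types:

- $y'_s=Q$ everywhere;
- $s$ is active for $h$, $y'_s=q_s$ on $\Omega$, and $y'_s$ lies between $Q$ and $h_s$ off $\Omega$.

A component of the second type has $\|y'_s-Q\|\le(\rho+\varepsilon)\delta$. For two such components, (5) and (12) give

$$\begin{aligned}\|y'_s-y'_t\|&\le2\varepsilon\delta+\int_0^1\operatorname{rg}(\bar h,h_s,h_t)+\int_{\Omega^c}|Q-\bar h|\\&\le2\varepsilon\delta+\tfrac32\delta+(\rho-\tfrac32+\varepsilon)\delta.\end{aligned}$$

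Hence $\mathsf U(y')\le(\rho+3\varepsilon)\delta$.

**Step 4: Risk.** An active group has no more loss under $y$ than under $h$. Since $\ell$ is 1-Lipschitz, an inactive group has at most $\rho\delta$ more. So

$$\mathsf E(y)\le\mathsf E(h)+\rho\pi\delta,$$

where $\pi$ is the total weight of the inactive groups.

By convexity, there is $a=a(\ell,\varepsilon)>0$ with $\ell(t)\ge a(|t|-\varepsilon\gamma/8)$ for all $t$. We distinguish two cases.

- If $|\Omega|\le2\delta/\gamma$, each inactive group has $\int_\Omega\ell(h_s-q_s)\ge\frac34a\varepsilon\delta$.
- If $|\Omega|>2\delta/\gamma$, then $2\int_\Omega e_h\ge\int_\Omega(\Gamma_q-\Gamma_h)\ge\gamma|\Omega|/2$. Hence $\mathsf E(h)\ge a\gamma|\Omega|/8\ge a\delta/4$.

In both cases $\pi\delta\le4\,\mathsf E(h)/(a\varepsilon)$. The rule is therefore stable, with a risk factor depending only on $\ell$ and $\varepsilon$. ∎

## G. Proof of Theorem 5.1

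Since $C<K-1$, we can choose $p_1>p_2=\dots=p_K$, and then a large $N$, such that

$$(1-p_1)\Big(1-\frac{2+\kappa K}{N+2}\Big)>Cp_1.\tag{13}$$

Let $X$ be uniform on $(0,1)$ and independent of $S$. Let $f^*(x,s)=x+c_s$, where $c_1=0$ and $c_s=(N+s)M$ for $s\ge2$. By (A4), $\ell(aM)/\ell(M)\to1$ as $M\to\infty$, for each $a>0$.

**Step 1: Locating $g^*$.** Put $\Phi(z)=\sum_sp_s\ell(z-c_s)$. If $|z|\ge M$, at most one group lies within distance less than $M/2$ of $z$, and it is not group 1. For large $M$, therefore,

$$\Phi(z)\ge(1-p_2)\,\ell(M/2)>(1-p_1)\,\ell((N+K)M)\ge\Phi(0).$$

So $\Phi$ attains its minimum, and only in $(-M,M)$. The excess risk of $g^*$ is $\int\Phi(Q(u)-u)\,du$, and every shift of $u$ is a quantile function. Hence any optimal $Q$ has $|Q(u)-u|<M$ almost everywhere.

**Step 2: The comparator.** Let $h$ move group 1 onto group 2. Then

$$\mathcal U(h)=(K-2)M,\qquad\mathcal E(h)=p_1\,\ell((N+2)M).$$

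**Step 3: Interpolants.** Let $g$ be an interpolant with $\mathcal U(g)\le\kappa\,\mathcal U(h)$, and put $V_s=g(X,s)-X$. By Step 1, $V_1\le M$ and $V_s\ge-M$. Since $W_1$ bounds differences of means, $\mathbb EV_s\le M+\kappa KM$. Markov's inequality for $V_s+M$ gives

$$P\big(V_s\ge(N+1)M\big)\le\frac{2+\kappa K}{N+2}.$$

Outside this event, a member of group $s\ge2$ is moved by more than $M$. Thus

$$\mathcal E(g)\ge(1-p_1)\Big(1-\frac{2+\kappa K}{N+2}\Big)\ell(M).$$

By (13), this exceeds $C\,\mathcal E(h)$ for large $M$. ∎
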